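# Persistent hubs in the preferential attachment scheme with time-varying parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the preferential attachment scheme with vertex-steps and edge-steps in which a vertex of degree $d$ is chosen at time $t$ with probability proportional to $d+a_t$. We ask how fast $a_t$ may grow before the network loses its persistent hub, a vertex that eventually keeps the largest degree forever. The threshold is $a_t=c_*\log t$, where $c_*$ solves an explicit equation involving the proportion of vertex-steps. For trees, $c_*\approx1.4007$. This is strictly below the threshold at which two given vertices keep overtaking each other. We find the degree and the birth time of the leader on both sides of $c_*$. In the critical window the zero-one law fails: a persistent hub can exist with probability strictly between zero and one. We also show that the number of leaves reveals the phase.

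## 1 Introduction

Many growing networks are dominated by a few early vertices. Preferential attachment (Barabási and Albert, 1999) explains this by letting vertices of large degree attract more edges. A sharp form of such dominance is a *persistent hub*: a vertex that is the unique vertex of maximal degree at all large times.

Persistence has been studied extensively for attachment rules $f(d)$ that do not depend on time. Dereich and Mörters (2009) introduced the notion and found the criterion $\sum_d f(d)^{-2}<\infty$ for a concave variant of the model. Galashin (2013) treated convex rules. Banerjee and Bhamidi (2021) and Iyer (2024) proved the criterion for wide classes of rules, although it does not hold for all of them (Iyer, 2026). Persistence can also be destroyed by large initial degrees (Banerjee and Bhamidi, 2021), heavy-tailed fitnesses (Lodewijks and Ortgiese, 2020) or vertex death (Heydenreich and Lodewijks, 2025).

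Rules that depend on time have mainly been studied as change point problems; see Bhamidi, Jin and Nobel (2018) and Du, Gong and Xu (2025). Zhang, Tian and Pan (2022) allowed an arbitrary bounded sequence $a_t$ in the scheme of Chung and Lu (2006), and estimated it from the number of leaves. This paper concerns the leader of their model.

### 1.1 The models and motivation

Fix numbers $a_t>-1$ and $y_t\in\{0,1\}$. The graph $G_0$ has one vertex, whose degree is set to one, and $G_t$ has $v_t=1+y_1+\dots+y_t$ vertices. At time $t$ we make $n_t=2-y_t$ independent *draws* from $G_{t-1}$. Each draw selects a vertex of degree $d$ with probability
$$\frac{d+a_t}{S_t},\qquad S_t=2t-1+a_tv_{t-1}.$$

- Vertex-step ($y_t=1$): a new vertex is joined to the selected vertex.
- Edge-step ($y_t=0$): the two selected vertices are joined. A loop adds two to the degree.

We label vertices by their birth times, so the set of labels is $V=\{0\}\cup\{t:y_t=1\}$. We write $d_i(t)$ for the degree of $i$ in $G_t$.

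**Assumption 1.** The sequences are deterministic, $\inf_t a_t>-1$, and $v_t/t\to p\in(0,1]$.

**Assumption 2.** $v_t=pt+o(t/\log t)$.

Assumption 1 is in force throughout, and Assumption 2 is used only in Section 3. Independent Bernoulli($p$) steps, as in Chung and Lu's scheme, are covered by conditioning on them.

We do not assume that $a_t$ is bounded. In the tree case, a constant $a_t$ gives a persistent hub however large the constant is, while the limit $a_t=\infty$ is uniform attachment, which has none. So suppose that the weight given to popularity fades as the network grows. *How fast can it fade before the leader is lost?*

The closest observation we know is heuristic. Godrèche, Grandclaude and Luck (2009) noted that, for a large constant parameter, the leader statistics cross over from uniform to preferential behaviour when $\log t$ is comparable to that parameter. We show that a growing parameter produces a sharp transition on this scale, and we locate it.

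### 1.2 Organization of the paper

Section 2 treats two fixed vertices, the threshold for a persistent hub, and the degree and age of the leader. Section 3 treats the critical window and the number of leaves. Section 4 lists numerical values. All proofs are in the Appendix.

## 2 Main results

### 2.1 The competition between two vertices

Define
$$b=\frac{2-p}{p},\qquad \Pi_t=\prod_{s=1}^t\Big(1+\frac{n_s}{S_s}\Big),\qquad Q=\sum_{t\ge1}\frac1{t\,\Pi_t^2}.$$
Here $b$ is the long-run number of draws per vertex, and $\Pi_t$ measures how much an early lead is amplified by time $t$.

**Theorem 1.** *Let $i\ne j$ be vertices.*

(a) *If $Q<\infty$, then $(d_i(t)-d_j(t))/\Pi_t$ converges almost surely to a finite nonzero limit.*

(b) *If $Q=\infty$, then almost surely $d_i(t)-d_j(t)$ has upper limit $+\infty$ and lower limit $-\infty$.*

*In particular, (a) applies if $\limsup a_t/\log t<2b$, and (b) applies if $\liminf a_t/\log t>2b$.*

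The condition $Q<\infty$ is the analogue of $\sum_d f(d)^{-2}<\infty$. Here it is not the criterion for a persistent hub.

### 2.2 The threshold for a persistent hub

Let $c_*$ be the solution in $(b,2b)$ of
$$\sum_{k=1}^\infty\frac{k\,(p/2)^k}{kb-c}=0,\tag{1}$$
and put $\kappa_*=b/c_*\in(1/2,1)$. The solution is unique because the left side increases from $-\infty$ to $+\infty$ on this interval.

**Theorem 2.**

(a) *If $\limsup a_t/\log t<c_*$, there is almost surely a persistent hub.*

(b) *If $\liminf a_t/\log t>c_*$, there is almost surely no persistent hub.*

No monotonicity or smoothness of $a_t$ is needed. Part (a) includes all bounded sequences satisfying Assumption 1, with any number of change points.

When $a_t/\log t\to c\in(c_*,2b)$, every two vertices eventually settle their order, yet every vertex is eventually overtaken for good. The idea is that about $pt$ vertices are born between times $t$ and $2t$, and each catches up with the old vertices with a probability that is a negative power of $t$. The exponent crosses $-1$ at $c_*$.

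### 2.3 The degree and the age of the leader

For $\kappa\in(0,1)$ define $\psi(0)=b/(1-\kappa)$ and
$$\psi(\rho)=\frac{\rho+b\int_\rho^1\frac{x}{r^\kappa-x}\,dr}{-\log(1-x)},\qquad x=\frac p2\,\rho^\kappa,\quad 0<\rho\le1.$$
Let $I_T$ be any vertex of maximal degree in $G_T$.

**Theorem 3.** *Suppose that $a_t/\log t\to c\in(b,\infty)$, and let $\kappa=b/c$. Then $\psi$ has a unique maximizer $\rho_c$ on $[0,1]$, with $\rho_c=0$ if $c\le c_*$ and $0<\rho_c<1$ if $c>c_*$. For each fixed vertex $i$, in probability,*
$$\frac{d_i(T)}{\log T}\to\psi(0),\qquad \frac{\max_jd_j(T)}{\log T}\to\psi(\rho_c),\qquad \frac{\log(1+I_T)}{\log T}\to\rho_c .$$

Thus for $b<c<c_*$ a persistent hub exists even though all fixed vertices have the same degree to first order. For $c>c_*$ the leader is born at time $T^{\rho_c+o(1)}$ and beats every fixed vertex by a constant factor. For comparison, the last two limits for the uniform attachment tree are $1/\log2$ (Devroye and Lu, 1995) and $1-1/(2\log 2)$ (Banerjee and Bhamidi, 2021).

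## 3 Extensions

### 3.1 The critical window

**Theorem 4.** *Suppose that Assumption 2 holds and that*
$$a_t=c_*\big(\log t+\tau(\log t)\big)+O(1),$$
*where $\tau(u)=\theta\log u$ with $\theta\ge0$, or $\tau(u)=u^\delta$ with $0<\delta<1$. The probability that there is a persistent hub is*

(a) *one, if $\tau(u)=\theta\log u$ with $\theta\le1/2$;*

(b) *strictly between zero and one, if $\tau(u)=\theta\log u$ with $\theta>1/2$, or if $\tau(u)=u^\delta$ with $\delta<\kappa_*$;*

(c) *zero, if $\tau(u)=u^\delta$ with $\delta\ge\kappa_*$.*

In particular, $a_t=c_*\log t$ is on the persistent side. In case (b), the proof assigns to each vertex a limiting score and finds a deterministic level $\ell_*$. A hub exists if some score exceeds $\ell_*$. With positive probability all scores are below $\ell_*$, and then later vertices approach that level and overtake one another forever.

Sequences for which $a_t/\log t$ oscillates across $c_*$ are not classified here, unless Theorem 1(b) applies.

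### 3.2 Reading the phase from the leaves

Let $x_t$ be the number of vertices of degree one in $G_t$. Its first-order behaviour is the same in both phases, but the next term separates them.

**Proposition 1.** *Suppose that Assumption 2 holds and $a_t/\log t\to c\in(0,\infty]$. Then, almost surely,*
$$\Big(\frac{x_t}{t}-\frac{p^2}2\Big)\log t\to\frac{p(2-p)^2}{4c}.$$

By Theorem 2, there is a persistent hub when this limit exceeds $p(2-p)^2/(4c_*)$, and none when it is smaller.

## 4 Numerical values

The table is obtained by solving (1) numerically. No proof depends on it.

| $p$ | $1$ | $3/4$ | $1/2$ | $1/4$ |
|---|---|---|---|---|
| threshold for a hub, $c_*$ | 1.401 | 2.521 | 4.921 | 12.56 |
| threshold for two vertices, $2b$ | 2 | 3.333 | 6 | 14 |
| exponent of the window, $\kappa_*$ | 0.714 | 0.661 | 0.610 | 0.557 |

## Appendix: The proof of Theorems

### Notation and elementary estimates

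Positive constants $C,c_0$ may depend on the sequences and change from line to line. Put $\zeta=p/2$, so that $b\zeta/(1-\zeta)=1$. Let $\Gamma_t=\sigma(G_0,\dots,G_t)$, $D_i(t)=d_i(t)-1$, and
$$\beta_t=\frac{n_t}{S_t},\qquad\iota_t=(1+a_t)\beta_t,\qquad A_t=\sum_{s=1}^t\frac{\iota_s}{\Pi_s}.$$
Given $\Gamma_{t-1}$, the increment of $D_i$ is binomial with $n_t$ trials and mean $\beta_tD_i(t-1)+\iota_t$. Hence $D_i$ is itself a Markov chain, independent of $\Gamma_i$, and
$$M_i(t)=D_i(t)/\Pi_t-A_t,\qquad t\ge i,$$
is a martingale with mean $-A_i$. Degree martingales of this kind are classical; see Móri (2005). At each time, the $M_i(t)$ rank the vertices exactly as the degrees do.

Since $S_t=(1+a_t)v_{t-1}+(2t-1-v_{t-1})$, we have
$$\iota_t=\frac{n_t}{v_{t-1}}-\frac{2t-1-v_{t-1}}{v_{t-1}}\,\beta_t,\qquad \iota_t\asymp\frac1t,\qquad\beta_t\le\frac Ct.\tag{2}$$
If $a_t\to\infty$, then $t\beta_t\to0$ and $\iota_t\sim n_t/(pt)$.

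Let $\epsilon_i=1/i+\sup_{s\ge i}|v_s/s-p|$. Since $\sum_{s\le t}n_s=2t+1-v_t$, summation by parts gives, for monotone $\phi\ge0$,
$$\sum_{i<s\le T}\frac{n_s}{ps}\phi(\log s)=b\int\phi+O\Big(\epsilon_i\Big(\sup\phi+\int\phi\Big)\Big),\tag{3}$$
where the integral and supremum are over $[\log i,\log T]$. Taking $\phi(u)=1/u$ gives, uniformly in $t\ge s$ as $s\to\infty$,
$$\begin{aligned}\Pi_t/\Pi_s&\ge(1-o(1))(\log t/\log s)^\kappa&&\text{if }\limsup a_t/\log t<b/\kappa,\\ \Pi_t/\Pi_s&\le(1+o(1))(\log t/\log s)^\kappa&&\text{if }\liminf a_t/\log t>b/\kappa.\end{aligned}\tag{4}$$

Put $g(x)=x^2/(1-x)$. For $1/2<\kappa<1$ and $0\le x<1$, define
$$F_\kappa(x)=\int_1^\infty g(xr^{-\kappa})\,dr=\sum_{k\ge2}\frac{x^k}{k\kappa-1},\qquad H_\kappa(x)=1-\frac{bx}{1-\kappa}+bF_\kappa(x).$$
The function $H_\kappa$ is strictly convex. Since $b\sum_{k\ge1}\zeta^k=1$, the number $H_{b/c}(\zeta)$ is $b^2$ times the left side of (1). Thus $H_\kappa(\zeta)$ has the sign of $\kappa_*-\kappa$. Termwise differentiation gives
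$$\kappa xH_\kappa'(x)=H_\kappa(x)-1+\frac{bx}{1-x},\qquad\text{so}\qquad\kappa\zeta H_\kappa'(\zeta)=H_\kappa(\zeta).\tag{5}$$

### The proof about two vertices

**Proof of Theorem 1.** The last assertion follows from (4).

(a) We have $\sum_{t>s}\beta_t\Pi_{t-1}/\Pi_t^2\le1/\Pi_s$ and $ED_i(t-1)=\Pi_{t-1}\sum_{i<s<t}\iota_s/\Pi_s$. Therefore, for any value of $Q$,
$$\operatorname{Var}M_i(T)\le\sum_{i<t\le T}\frac{\beta_tED_i(t-1)+\iota_t}{\Pi_t^2}\le2\sum_{i<s\le T}\frac{\iota_s}{\Pi_s^2}.\tag{6}$$
If $Q<\infty$, then $M_i(t)$ converges almost surely to a finite limit $M_i(\infty)$. It remains to exclude ties.

We use a copying construction in the manner of Simon (1955). With probability $(1+a_t)v_{t-1}/S_t$, a draw at time $t$ is *fresh* and selects a uniform vertex of $G_{t-1}$. Otherwise it copies a uniformly chosen draw made before time $t$. This gives the correct law. Given which draws are fresh and which draws are copied, the vertices selected by the fresh draws are independent and uniform.

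Let $C_k(t)$ count the draws up to time $t$ that descend from the $k$th fresh draw, including that draw. After its birth, $C_k(t)/\Pi_t$ is a martingale, with limit $W_k$. As in (6), the conditional variance of $W_k$ at time $t$ is at most $C_k(t)/\Pi_t^2$. By Chebyshev's inequality, the conditional probability of $W_k=0$ is at most $1/C_k(t)$. Now $Q<\infty$ forces $\sum\beta_t=\infty$, so $C_k(t)\to\infty$ almost surely. Hence $W_k>0$ almost surely.

Since $\sum\iota_t=\infty$, infinitely many fresh draws after time $\max(i,j)$ select a vertex in $\{i,j\}$. Let $k_1,\dots,k_N$ be the first $N$ of them. Condition on everything except which of $i,j$ these $N$ draws select. Then
$$M_i(\infty)-M_j(\infty)=Y+\sum_{l=1}^N\varepsilon_lW_{k_l},$$
where $Y$ and the $W_{k_l}>0$ are fixed and the $\varepsilon_l$ are independent fair signs. By Erdős (1945), such a sum takes any given value with probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}$. Let $N\to\infty$.

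(b) The martingale $M_i-M_j=(d_i-d_j)/\Pi$ has increments bounded by $4$. If a draw selects $i$ and $j$ with probabilities $q_i$ and $q_j$, its contribution to $d_i-d_j$ has variance
$$q_i+q_j-(q_i-q_j)^2\ge2\min(q_i,q_j)\ge2(1+a_t)/S_t.$$
The predictable quadratic variation is thus at least $2\sum_{t>\max(i,j)}\iota_t/\Pi_t^2=\infty$. A martingale with bounded increments and infinite predictable quadratic variation has upper limit $+\infty$ and lower limit $-\infty$ (Neveu, 1975, Chapter VII). ∎

When $Q<\infty$, the limits $M_i(\infty)$ are almost surely distinct. This gives two criteria.

- **(P)** There is a persistent hub if, for some $\ell$, only finitely many $i$ have $\sup_tM_i(t)\ge\ell$, and some $i$ has $M_i(\infty)>\ell$.
- **(N)** There is no persistent hub if $\sup_iM_i(\infty)$ is not attained.

### The large deviations of the degrees

Fix a vertex $i$, a time $t_0\ge i$ and a complex $z$ with $|z|<1$. For $t\ge t_0$ set $z_t=z\Pi_{t_0}/\Pi_t$ and
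$$Z_t(z)=(1-z_t)^{-D_i(t)}\exp\Big(-\sum_{t_0<s\le t}\frac{\iota_sz_s}{1-z_s}\Big),\qquad K_{t_0}(z)=\sum_{s>t_0}\iota_sg(z_s).$$
The series $K_{t_0}$ converges when $Q<\infty$. Unless stated otherwise, $t_0=i$.

**Lemma 1.**

(a) *For real $z$, the process $Z_t(z)$ is a supermartingale. If $Q<\infty$ and $0<z<1$, then for every $\ell$,*
$$P\Big(\sup_{t\ge t_0}M_i(t)\ge\ell\,\Big|\,\Gamma_{t_0}\Big)\le(1-z)^{-D_i(t_0)}\exp\big(K_{t_0}(z)-z\Pi_{t_0}(A_{t_0}+\ell)\big).\tag{7}$$

(b) *Let $a_t\to\infty$, $t_0=i$ and $0<\bar z<1$. There is $\eta>0$ such that $EZ_t(z)=1+O(1/i)$ as $i\to\infty$, uniformly over $t\ge i$ and complex $z$ within distance $\eta$ of $[0,\bar z]$.*

**Proof.** Write $w=z_t/(1-z_t)$, $D=D_i(t-1)$ and $q=(D+1+a_t)/S_t$. Since $1-z_{t-1}=(1-z_t)(1-\beta_tw)$, we have
$$E(Z_t\mid\Gamma_{t-1})=Z_{t-1}R_t,\qquad R_t=(1-\beta_tw)^D(1+qw)^{n_t}e^{-\iota_tw}.$$

(a) For real $z$ all factors are nonnegative, and $R_t\le\exp\big((-\beta_tD+n_tq-\iota_t)w\big)=1$. Moreover, $-\log(1-z_t)\ge z_t$ gives
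$$Z_t(z)\ge\exp\Big(z\Pi_{t_0}(M_i(t)+A_{t_0})-\sum_{t_0<s\le t}\iota_sg(z_s)\Big).\tag{8}$$
The maximal inequality for nonnegative supermartingales yields (7).

(b) Here $w$ is bounded, $q\le1$ and $\beta_tD\le2$. The linear terms in $R_t$ cancel, so
$$|R_t-1|\le C(q^2+D\beta_t^2)\le C(1+D)^2/t^2.$$
Suppose that $|z-\xi|\le\eta\le(1-\bar z)/4$ with $\xi\in[0,\bar z]$. Put $\xi'=\xi+2\eta$ and $r=\Pi_i/\Pi_t$. Then
$$|1-z_t|\ge(1-\xi'r)(1+\eta r),\qquad(1+\eta r)^{d}\ge(\eta r)^2(1+d)^2/16\quad(d\ge0).$$
The sums in the exponents of $Z_t(z)$ and $Z_t(\xi')$ differ by at most $C\eta\log(t/i)$, with $C$ independent of $\eta$. Consequently,
$$|Z_t(z)|\,(1+D_i(t))^2\le16\eta^{-2}(\Pi_t/\Pi_i)^2(t/i)^{C\eta}Z_t(\xi').$$
Choose $\eta$ with $C\eta\le1/4$. Since $s\beta_s\to0$, we have $(\Pi_t/\Pi_i)^2\le(t/i)^{1/4}$ for large $i$. Part (a) now gives $|EZ_t-EZ_{t-1}|\le Ct^{-2}(t/i)^{1/2}$. Summing over $t>i$ finishes the proof. ∎

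When $Q<\infty$, put
$$X_i=\Pi_i(M_i(\infty)+A_i),\qquad\sigma_i^2=\sum_{s>i}\iota_s(\Pi_i/\Pi_s)^2.$$
On $[0,\bar z]$ we have $2\sigma_i^2\le K_i''\le C\sigma_i^2$. The next lemma uses the tilting method of Bahadur and Ranga Rao (1960) and the smoothing argument behind the quasi-power theorem of Hwang (1998).

**Lemma 2.** *Let $a_t\to\infty$, $Q<\infty$ and $\zeta\le\bar z<1$. For all large $i\in V$:*

(a) *$P(X_i\ge L)\le C\sigma_i^{-1}e^{K_i(\zeta)-\zeta L}$ for every $L$;*

(b) *$P(X_i>L)\ge c_0(1+\xi\sigma_i)^{-1}e^{K_i(\xi)-\xi L}$ if $L=K_i'(\xi)$ with $0<\xi\le\bar z$.*

**Proof.** Kronecker's lemma gives $A_t/\Pi_t\to0$, so $D_i(t)/\Pi_t^2\to0$ almost surely. Hence $Z_t(z)\to\exp(zX_i-K_i(z))$.

For small $\epsilon>0$, the inequalities $|1-z_t|\ge1-\Re z_t$ and $(1-x)^{1+\epsilon}\ge1-(1+\epsilon)x$ give
$$|Z_t(z)|^{1+\epsilon}\le C_iZ_t\big((1+\epsilon)\Re z\big),$$
with $C_i$ independent of $t$. So $Z_t(z)$ is uniformly integrable. Lemma 1(b) then gives
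$$Ee^{zX_i}=e^{K_i(z)}\big(1+O(1/i)\big)$$
on a fixed complex neighbourhood of $[0,\bar z]$. The last factor is analytic, so its derivative is bounded on a smaller neighbourhood. There we also have $|K_i'''|\le C\sigma_i^2$.

Let $P_\xi$ be the law tilted by $e^{\xi X_i}$. Under $P_\xi$, the characteristic function of $X_i-K_i'(\xi)$ is
$$\exp\big(-K_i''(\xi)s^2/2+O(\sigma_i^2|s|^3)\big)\big(1+O(|s|)\big),\qquad|s|\le\eta',$$
for a small fixed $\eta'$. By Esseen's smoothing inequality (Feller, 1971, XVI.3), the Kolmogorov distance between the $P_\xi$-law of $X_i$ and $N(K_i'(\xi),K_i''(\xi))$ is at most
$$C\int_{-\eta'}^{\eta'}(1+\sigma_i^2s^2)e^{-c_0\sigma_i^2s^2}ds+\frac C{\sigma_i}\le\frac C{\sigma_i}.$$
Also $\sigma_i\to\infty$, because $s\beta_s\to0$. Finally,
$$P(X_i\ge L)=(1+O(1/i))\,e^{K_i(\xi)-\xi L}\,E_\xi\big[e^{-\xi(X_i-L)};X_i\ge L\big],$$
and likewise with strict inequalities.

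For (a), take $\xi=\zeta$ and use that every unit interval has tilted mass at most $C/\sigma_i$. For (b), restrict to the interval $(L,L+\min(B/\xi,\sigma_i)]$. For a large constant $B$, its tilted mass is at least $c_0/(1+\xi\sigma_i)$. ∎

**Lemma 3.** *For a finite set $I\subset V$, a time $T\ge\max I$ and any $x$,*
$$P\Big(\max_{i\in I}D_i(T)\le x\Big)\le\prod_{i\in I}P(D_i(T)\le x).$$
*If $Q<\infty$ and $\sum_{i\in V}P(M_i(\infty)>\ell)=\infty$, then almost surely $M_i(\infty)>\ell$ for some $i$.*

**Proof.** Set $D_i(t)=0$ for $t<i$. The success probability of the chain $D_i$ increases with its state, so $f_i(t,d)=P(D_i(T)\le x\mid D_i(t)=d)$ is nonincreasing in $d$.

Given $\Gamma_{t-1}$, the increments of the $D_i$ are coordinates of a multinomial vector. Such coordinates are negatively associated (Joag-Dev and Proschan, 1983). In particular, a product of nonnegative nonincreasing functions of distinct coordinates has expectation at most the product of the expectations. Thus $\prod_{i\in I}f_i(t,D_i(t))$ is a supermartingale, which proves the first claim.

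Letting $T\to\infty$ gives
$$P\Big(\max_{i\in I}M_i(\infty)<\ell+\epsilon\Big)\le\prod_{i\in I}P(M_i(\infty)\le\ell+\epsilon).$$
Let $\epsilon\downarrow0$, and then let $I$ increase to $V$. ∎

### The proof about the threshold

**Proof of Theorem 2.** Write $u=\log i$.

(a) Choose $\kappa\in(\kappa_*,1)$ with $\limsup a_t/\log t<b/\kappa$. Then $Q<\infty$, and (2)–(4) give
$$K_i(\zeta)\le(b+o(1))\,uF_\kappa(\zeta).$$
Fix $j$ and let $\mu_t=\Pi_t(A_t-A_j)$. Then $\mu_t=(1+\beta_t)\mu_{t-1}+\iota_t$, so $\mu_t\to\infty$. With $C_0=\sup_t2t/v_{t-1}$, (2) gives
$$\mu_t-C_0\ge(1+\beta_t)(\mu_{t-1}-C_0)+n_t/v_{t-1}.$$
Iterate from a time $t_1$ with $\mu_{t_1}\ge C_0$, and use (3) and (4):
$$\mu_i\ge\sum_{t_1<s\le i}\frac{n_s}{v_{s-1}}\frac{\Pi_i}{\Pi_s}\ge\Big(\frac b{1-\kappa}-o(1)\Big)u.$$
Now (7) with $z=\zeta$ gives
$$P\Big(\sup_tM_i(t)\ge-A_j\Big)\le i^{-1+H_\kappa(\zeta)+o(1)}.$$
This is summable, since $H_\kappa(\zeta)<0$. Almost surely, therefore, for each $j$ only finitely many vertices ever reach the level $-A_j$.

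The limits $M_i(\infty)$ are distinct and at least $-\lim_jA_j\in[-\infty,0)$. So one of them exceeds $-A_j$ for some $j$, and (P) applies.

(b) If $Q=\infty$, use Theorem 1(b). Suppose that $Q<\infty$, and choose $\kappa\in(1/2,\kappa_*)$ with $\liminf a_t/\log t>b/\kappa$. Then $H_\kappa(\zeta)>0$, and $H_\kappa'(\zeta)>0$ by (5). Since $H_\kappa'(0)<0$, the minimizer $x_1$ of $H_\kappa$ lies in $(0,\zeta)$. By (5) again,
$$\min H_\kappa=1-\frac{bx_1}{1-x_1}>0.$$
Fix $\epsilon>0$ with $2\epsilon<\min H_\kappa$ and $\epsilon<H_\kappa'(\zeta)$. Put $L=(b/(1-\kappa)+\epsilon)u$. From (3) and (4), uniformly in $\xi\in[0,\zeta]$,
$$\Pi_iA_i\le\Big(\frac b{1-\kappa}+o(1)\Big)u,\qquad K_i(\xi)\ge(b-o(1))uF_\kappa(\xi),\qquad K_i'(\zeta)\ge(b-o(1))uF_\kappa'(\zeta).$$
The last bound exceeds $L$ for large $i$. Hence $K_i'(\xi)=L$ for some $\xi\in(0,\zeta)$. For this $\xi$ we have $\xi^2\sigma_i^2\le\xi L=O(u)$ and
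$$K_i(\xi)-\xi L\ge(H_\kappa(\xi)-1-\epsilon-o(1))u\ge(-1+\epsilon-o(1))u.$$
Lemma 2(b) gives $P(X_i>L)\ge i^{-1+\epsilon-o(1)}$, which is not summable over $V$.

On the event $X_i>L$ we have $M_i(\infty)\ge\epsilon u/(2\Pi_i)$. This bound tends to infinity, since $\Pi_i=O(u^\kappa)$. By Lemma 3, $\sup_iM_i(\infty)=\infty$ almost surely, and (N) applies. ∎

### The proof about the leader

**Proof of Theorem 3.** *Step 1: the shape of $\psi$.* Write $\psi=N/\lambda$, where $\lambda=-\log(1-x)$ and $x=\zeta\rho^\kappa$. Dominated convergence shows that $\psi$ is continuous at zero. Rescaling the integral by $\rho$ and differentiating gives $\rho N'=N-bx/(1-x)$. Hence
$$\rho\lambda\psi'=\frac x{1-x}\Big[\psi\cdot\Big(\frac\lambda{e^\lambda-1}-\kappa\Big)-b\Big].$$
At a zero of $\psi'$ the bracket has negative derivative. So every critical point is a strict local maximum, and there is at most one. Also $N'(1)=0$, so $\psi'(1)<0$.

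If $\kappa>1/2$, expanding the integral gives
$$N-\psi(0)\lambda=\rho H_\kappa(\zeta)-b\sum_{k\ge2}x^k\Big(\frac1{k\kappa-1}+\frac1{k(1-\kappa)}\Big).$$
This is negative for all $\rho>0$ when $c\le c_*$. When $c>c_*$ it is positive for small $\rho$, because $x^2=o(\rho)$.

If $\kappa\le1/2$, then as $\rho\to0$,
$$N-\psi(0)\lambda\ge bx^2\Big(\int_\rho^1r^{-2\kappa}dr-\frac1{2(1-\kappa)}-o(1)\Big)-O(\rho).$$
This is again positive for small $\rho$. The assertions about $\rho_c$ follow.

*Step 2: early vertices.* By (3) and (4), $\Pi_TA_T\sim\psi(0)\log T$. Fix $\kappa'\in(\max(\kappa,1/2),1)$. For $T\ge2$ and $0\le s\le T$,
$$\Pi_T/\Pi_s\le C_1\big(\log T/\log(s+2)\big)^{\kappa'}.$$
By (6), $\operatorname{Var}D_i(T)=O((\log T)^{2\kappa'})$. This proves the first limit.

Put $u=\log(i+2)$, and choose $z$ so that $z_T=(u/\log T)^{\kappa'}/(2C_1)$. Then $z_s\le\frac12(u/\log(s+2))^{\kappa'}$ for $i\le s\le T$, so $\sum_{i<s\le T}\iota_sg(z_s)\le Cu$. By (8) and Markov's inequality,
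$$P\big(D_i(T)-ED_i(T)\ge\epsilon\log T\big)\le\exp\Big(u\Big[C-\frac\epsilon{2C_1}\Big(\frac{\log T}u\Big)^{1-\kappa'}\Big]\Big).$$
For small $\rho_0>0$ and $i\le T^{\rho_0}$, this is at most $(i+2)^{-2}$. It also tends to zero for each fixed $i$. Thus, with probability tending to one, every $i\le T^{\rho_0}$ has $D_i(T)\le(\psi(0)+2\epsilon)\log T$.

*Step 3: later vertices.* By (4), $\Pi_s/\Pi_T=(\log s/\log T)^\kappa+o(1)$ uniformly for $T^{\rho_0}\le s\le T$. For $i=T^\rho$ with $\rho\ge\rho_0$, Lemma 1(a) with $z=\zeta$ and (3) give
$$P\big(D_i(T)\ge(\psi(\rho)+\epsilon)\log T\big)\le i^{-1}T^{-\epsilon\lambda+o(1)}.$$
Here $\lambda\ge\zeta\rho_0^\kappa$, so these probabilities sum to $o(1)$. Together with Step 2, this shows that for each $\epsilon>0$, with probability tending to one,
$$D_i(T)\le\Big(\psi\Big(\frac{\log(1\vee i)}{\log T}\Big)+\epsilon\Big)\log T\quad\text{for all vertices }i\le T.\tag{9}$$

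*Step 4: the lower bound.* If $c\le c_*$, a fixed vertex already attains $\psi(\rho_c)$. Let $c>c_*$ and $\rho=\rho_c$. Now regard $x=1-e^{-\lambda}$ as a free variable, and put
$$\Lambda(\lambda)=b\int_\rho^1\frac x{r^\kappa-x}\,dr.$$
The integrand is $-1$ plus a power series in $e^\lambda$ with nonnegative coefficients, so $\Lambda$ is strictly convex.

At $\lambda_0=-\log(1-\zeta\rho^\kappa)$, the partial derivative of $\rho+\Lambda$ in $\rho$ is $1-b\zeta/(1-\zeta)=0$. Hence $\psi'(\rho_c)=0$ implies
$$\Lambda'(\lambda_0)=\psi(\rho_c),\qquad\lambda_0\Lambda'(\lambda_0)-\Lambda(\lambda_0)=\rho_c.$$
By Lemma 1(b), $\log Ee^{\lambda D_i(T)}/\log T\to\Lambda(\lambda)$ for $\lambda$ near $\lambda_0$, uniformly over vertices $i\in[T^\rho,2T^\rho]$.

Take $\lambda_1$ slightly below $\lambda_0$. Under the law tilted by $e^{\lambda_1D_i(T)}$, Chernoff's bound shows that $D_i(T)/\log T\to\Lambda'(\lambda_1)$ in probability. Strict convexity gives $\lambda_1\Lambda'(\lambda_1)-\Lambda(\lambda_1)<\rho_c$. Undoing the tilt, for each $\epsilon>0$ we obtain $\epsilon'>0$ with
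$$P\big(D_i(T)>(\psi(\rho_c)-\epsilon)\log T\big)\ge T^{-\rho_c+\epsilon'}$$
for large $T$. The number of these vertices is of order $T^{\rho_c}$. By Lemma 3, one of them exceeds this level with probability tending to one.

Together with (9) and the uniqueness of $\rho_c$, this proves the last two limits. ∎

### The proofs of the extensions

**Proof of Theorem 4.** Write $\kappa=\kappa_*$, $F=F_\kappa$, $H=H_\kappa$, $h(u)=u+\tau(u)$ and $u=\log i$. Theorem 1 gives $Q<\infty$. By (5), $H(\zeta)=H'(\zeta)=0$.

*Step 1: expansions.* Up to factors $1+O(1/\log t)$, we have
$$\beta_t=\frac{\kappa n_t}{bpt\,h(\log t)},\qquad\iota_t=\frac{n_t}{pt}.$$
Apply (3) on blocks $(t,t^2]$, with $\epsilon_t=O(1/\log t)$. This gives
$$\Pi_t=\Phi(\log t)\big(1+O(1/\log t)\big),$$
where $\Phi'/\Phi=\kappa/h$. In particular, $\Phi(u)/u^\kappa$ has a positive finite limit. With $\xi(s)=\zeta\Phi(u)/\Phi(s)$, the same estimate gives $\sigma_i^2\asymp u$ and
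$$K_i(\zeta)=b\int_u^\infty g(\xi(s))\,ds+O(1),\qquad\zeta K_i'(\zeta)=b\int_u^\infty\xi(s)g'(\xi(s))\,ds+O(1),$$
$$A_i=\text{const}+b\int_1^u\frac{ds}{\Phi(s)}+O(u^{-\kappa}).$$
Integrate the identities $(h\xi^k)'=(1+\tau'-k\kappa)\xi^k$ for $k\ge2$ and $(h/\Phi)'=(1-\kappa+\tau')/\Phi$. Since $\tau'$ is nonnegative and nonincreasing, we get
$$\begin{aligned}K_i(\zeta)&=bh(u)F(\zeta)+b\int_u^\infty\tau'(s)F(\xi(s))\,ds+O(1),\\ K_i'(\zeta)&=bh(u)F'(\zeta)+O(1+u\tau'(u)),\\ \Pi_iA_i&=\frac{bh(u)}{1-\kappa}-\Phi(u)J(u)+O(1),\end{aligned}$$
where
$$J(u)=\text{const}+\frac b{1-\kappa}\int_1^u\frac{\tau'(s)}{\Phi(s)}\,ds.$$

For a fixed level $\ell$, put $L=\Pi_i(A_i+\ell)$ and $\omega=\Phi(u)(\ell-J(u))=o(u)$. Using $H(\zeta)=H'(\zeta)=0$, we obtain
$$K_i(\zeta)-\zeta L=-u-\tau(u)-\zeta\omega+b\int_u^\infty\tau'(s)F(\xi(s))\,ds+O(1),\tag{10}$$
$$L-K_i'(\zeta)=\omega+O(1+u\tau'(u)).$$
Since $K_i''\asymp u$, the equation $K_i'(z)=L$ has a solution $z=\zeta+o(1)$. It satisfies
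$$K_i(z)-zL\ge K_i(\zeta)-\zeta L-C(L-K_i'(\zeta))^2/u.$$
Lemma 2(b) therefore gives, for large $i\in V$,
$$P(M_i(\infty)>\ell)\ge\frac{c_0}{i\sqrt u}\exp\Big(-\tau(u)-\zeta\omega-C\,\frac{\omega^2+(u\tau'(u))^2}u\Big).\tag{11}$$

*Step 2: proof of (c).* Fix any $\ell$. Then
$$-\omega\sim\frac b{1-\kappa}\,\frac\delta{\delta-\kappa}\,u^\delta\quad\text{if }\delta>\kappa,\qquad-\omega\sim\frac{b\kappa}{1-\kappa}\,u^\kappa\log u\quad\text{if }\delta=\kappa.$$
Since $b\zeta/(1-\kappa)=1+bF(\zeta)>1$, the exponent in (11) is at least $c_0u^\delta$ for large $u$. So the probabilities in (11) are not summable. Lemma 3 gives $\sup_iM_i(\infty)=\infty$, and (N) applies.

*Step 3: the critical level.* In cases (a) and (b), the limit $\ell_*=J(\infty)$ is finite. At $\ell=\ell_*$,
$$\zeta\omega=\frac b{1-\kappa}\int_u^\infty\tau'(s)\xi(s)\,ds=O(u\tau'(u)).$$
The third and fourth terms on the right of (10) then add up to $\int_u^\infty\tau'(s)\big(H(\xi(s))-1\big)ds$. This is nonpositive, because $H$ is convex with $H(0)=1$ and $H(\zeta)=0$. Hence, for all large integers $i$,
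$$K_i(\zeta)-\zeta\Pi_i(A_i+\ell_*)\le-u-\tau(u)+C.\tag{12}$$
By (7) and (12), for each $\epsilon>0$,
$$P\Big(\sup_tM_i(t)\ge\ell_*+\epsilon\Big)\le Ci^{-1}e^{-c_0\epsilon u^\kappa},$$
which is summable. By (P), there is almost surely a persistent hub on the event
$$E_+=\{M_i(\infty)>\ell_*\text{ for some }i\}.$$
Inequality (11) shows that $P(E_+)>0$.

At $\ell=\ell_*-\epsilon$ we have $\omega\sim-\epsilon\Phi(u)$, and all other terms in the exponent of (11) are $o(u^\kappa)$. Lemma 3 then gives $\sup_iM_i(\infty)\ge\ell_*$ almost surely. By (N), there is almost surely no persistent hub on the event
$$E_-=\{M_i(\infty)<\ell_*\text{ for all }i\}.$$

*Step 4: proof of (a).* If $\tau(u)=\theta\log u$, then $\omega=O(1)$ at $\ell=\ell_*$. So (11) gives
$$P(M_i(\infty)>\ell_*)\ge c_0\,i^{-1}(\log i)^{-1/2-\theta}.$$
The sum over $V$ diverges when $\theta\le1/2$. Lemma 3 gives $P(E_+)=1$.

*Step 5: proof of (b).* It remains to show that $P(E_-)>0$. By Lemma 2(a) and (12),
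$$P(M_i(\infty)\ge\ell_*)\le Ci^{-1}(\log i)^{-1/2}e^{-\tau(\log i)},\tag{13}$$
which is summable in case (b).

The minimum degree of $G_{t-1}$ is at most $(2t-1)/v_{t-1}\le C$. If every draw up to time $t_0$ selects a vertex of minimum degree, then all degrees in $G_{t_0}$ are at most a constant $B$ that does not depend on $t_0$. This event has positive probability. On it, (7) and (12) give
$$\sum_{i\in V,\ i\le t_0}P(M_i(\infty)\ge\ell_*\mid\Gamma_{t_0})\le C(1-\zeta)^{-B}e^{-\tau(\log t_0)}.$$
For $i>t_0$, the chain $D_i$ is independent of $\Gamma_{t_0}$, so (13) also holds conditionally. Both contributions tend to zero as $t_0\to\infty$. For large $t_0$, the conditional probability of $E_-$ on this event is thus at least $1/2$. ∎

**Proof of Proposition 1.** Let $\kappa=b/c$ and $m_t=(1+a_t)/S_t$. A leaf survives step $t$ with probability $(1-m_t)^{n_t}$. This gives the recursion of Zhang, Tian and Pan (2022):
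$$E(x_t\mid\Gamma_{t-1})=(1-m_t)^{n_t}x_{t-1}+y_t.$$
The Doob martingale of $x_t$ therefore has uniformly bounded increments. Azuma's inequality gives $x_t-Ex_t=O(\sqrt{t\log t})$ almost surely.

Put
$$\phi_t=\frac p2-\frac{\kappa p^2}{4\log t},\qquad w_t=v_t-(2t-v_t)\phi_t.$$
Then $w_t-w_{t-1}=y_t-n_t\phi_t+O((\log t)^{-2})$. By (2) and Assumption 2,
$$m_t=\frac1{pt}\Big(1-\frac{\kappa+o(1)}{\log t}\Big),\qquad\frac{w_t}t=\frac{p^2}2+\frac{(2-p)p^2\kappa+o(1)}{4\log t}.$$
Multiplying gives $m_tw_{t-1}=\phi_t+o(1/\log t)$. So $w_t$ satisfies the recursion for $Ex_t$ up to an error $o(1/\log t)$. Hence $Ex_t-w_t=o(t/\log t)$. Since $(2-p)p^2\kappa=p(2-p)^2/c$, the result follows. ∎
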